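# Sharp Rates of Risk Improvement for Dissimilarities of Functional Data with Infinitely Divisible Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask by what percentage one can reduce the risk of the observed squared distance between two noisy curves, if the risk may not increase for any pair of signals. The curves are measured at $n$ points, and the smoother is a projection with leverages $O(1/n)$. The errors in the difference curve are independent, with a common known symmetric law having unit variance and finite fourth moment.

For every non-normal infinitely divisible law of this kind, and all large $n$, the best fractional improvement that can be guaranteed over signals within squared distance $q$ of the smoother's range has exact order
$$\min\{1,\; n/q^2,\; n^2/q^3\}.$$
This covers $t$ errors with more than four degrees of freedom. One estimator attains the order for all $q$ at once, and it also dominates the unbiased estimator. For normal errors the guaranteed improvement is zero. We also show that the James-Stein dissimilarity estimator of Hitchcock, Casella and Booth fails to dominate the observed dissimilarity under any non-normal law in our model, once all leverages are below one half.

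KEY WORDS: Dissimilarity measures; Heavy-tailed errors; Information inequality; Model misspecification; Smoothing; Stein estimation.

## 1 Introduction

Clustering and scaling methods for curves begin with a matrix of estimated distances. Hitchcock, Casella and Booth (2006), hereafter HCB, proposed shrinking the difference of two observed curves toward a linear smooth before computing its squared length. For independent normal errors, they proved that suitable shrinkage lowers the mean squared error whatever the signals may be. Most of their simulations gave improvements above 50 percent, including those for $t$ errors with 5, 10 and 20 degrees of freedom. They suggested that their results extend to such errors.

A short calculation shows that these percentages depend on the signals. Let the error in the difference curve have unit variance, and let $d$ be the true squared distance. The observed dissimilarity has risk $4d+O(n^2)$. A bounded correction leaves the leading term unchanged, so its percentage improvement tends to zero as the curves separate, even if both are perfectly smooth. This applies to the positive-part estimator of HCB and to the unbiased estimator. It also applies to the positive part of the latter, studied for normal errors by Saxena and Alam (1982) and Chow (1987).

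With non-normal errors, a nonlinear fit can reduce the leading term when the smoothing model is correct. If the model is wrong, that fit is biased. We determine how much of the reduction survives the requirement that the risk never increase. The answer depends on the squared distance $q$ from the signal difference to the smoothing model. Table 1 gives it for non-normal infinitely divisible errors with a known symmetric law and finite fourth moment, leverages $O(1/n)$, and large $n$.

Table 1: Order of the best guaranteed fractional improvement.

| Lack of fit | $q\le\sqrt n$ | $\sqrt n\le q\le n$ | $q\ge n$ |
|---|---|---|---|
| Improvement | $1$ | $n/q^2$ | $n^2/q^3$ |

In particular, a percentage that does not depend on $n$ can be gained for all nearly smooth signals, with no loss for any other signal.

The closest earlier work concerns one coordinate of a location vector, with the other coordinates as nuisance parameters. Portnoy (1975) and Berger (1976) showed that the best invariant estimator can then be inadmissible; see also Brown (1979). These are qualitative results in a fixed dimension. Under squared error loss, Berger's moment condition involves third moments, which vanish here. We know of no earlier result giving a dimension-free percentage gain in our setting, or the order of the best gain.

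Section 2 defines the criterion. Section 3.1 examines the estimator of HCB, and Section 3.2 constructs the new estimator. Section 4 bounds the improvement available to any estimator, and Section 5 discusses limitations. Two technical lemmas are proved in the appendices.

## 2 A Measure of Guaranteed Improvement

Fix two curves observed on a common grid, and write their difference as
$$X=\theta+\epsilon,\qquad \theta\in\mathbb R^n .$$
Dropping the grid-spacing factor, the dissimilarity is $d=\|\theta\|^2$. An estimator $T$ has risk $R(T,\theta)=E(T-d)^2$.

The smoother $S$ is the orthogonal projection onto a subspace $V$ of dimension $k\ge1$. As in HCB, put $q_1=\|(I-S)\theta\|^2$. We use three conditions.

**(S)** The leverages satisfy $S_{ii}\le K/n$ for all $i$.

**(E)** The $\epsilon_i$ are independent, with a common known symmetric law, variance one, and $0<\beta=\operatorname{var}(\epsilon_1^2)<\infty$.

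**(M)** There is an even $m\ge4$ such that the moments of $\epsilon_1$ of order below $m$ are those of $N(0,1)$, while the $m$th is finite and different.

Condition (S) holds for a fixed spline or Fourier basis on a sufficiently fine equally spaced grid. It implies that $k\le K$ and
$$|v_i|\le\|v\|\sqrt{K/n},\qquad v\in V. \tag{1}$$

Symmetry in (E) is automatic when the two curves have independent errors with the same law. Condition (M) holds for every non-normal symmetric law with all moments finite, and it holds with $m=4$ whenever the excess kurtosis is nonzero. It gives
$$E\epsilon_1^{j+1}-jE\epsilon_1^{j-1}=0\quad(1\le j\le m-2),\qquad \kappa:=E\epsilon_1^m-(m-1)E\epsilon_1^{m-2}\ne0. \tag{2}$$

An infinitely divisible law satisfying (E), with Lévy measure $\Lambda$, has fourth cumulant $\int x^4\Lambda(dx)$. Thus it satisfies (M) with $m=4$ unless it is normal. The $t$ laws are infinitely divisible (Grosswald 1976), and hence so are differences of independent $t$ variables.

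The observed and unbiased estimators are $\hat d=\|X\|^2$ and $\hat d^{(U)}=\|X\|^2-n$. Under (E),
$$R(\hat d^{(U)},\theta)=4\|\theta\|^2+\beta n,\qquad R(\hat d,\theta)=R(\hat d^{(U)},\theta)+n^2. \tag{3}$$

Define the *best guaranteed improvement* $I_n(q)$ as the supremum of the numbers $\iota\ge0$ for which some estimator $T$ satisfies
$$R(T,\theta)\le\{1-\iota\,\mathbf 1(q_1\le q)\}\,R(\hat d,\theta)\quad\text{for all }\theta\in\mathbb R^n. \tag{4}$$

Finally, let $\phi$ be the characteristic function of $\epsilon_1$. Wherever $\phi\neq0$, put
$$\Psi(\xi)=-\mathrm i\,\phi'(\xi)/\phi(\xi)-\mathrm i\xi .$$
Then $\Psi(\xi)=O(\xi^2)$ at the origin, and $\Psi$ vanishes near the origin only for the normal law.

## 3 Dissimilarity Estimation for Non-normal Errors

### 3.1 The James-Stein Estimator

For $a>0$, the estimator of HCB can be written as
$$\hat d^{(JS)}=\|X\|^2-2a+A\{(I-S)X\},\qquad A(x)=a^2/\|x\|^2 .$$
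Its positive-part version has $A(x)=2a-\|x\|^2$ when $\|x\|^2\le a$. We first show that neither version satisfies (4) for non-normal errors, even with $\iota=0$.

**Theorem 1** *Suppose that $n-k>4$, $a>0$, and $S_{ii}<1/2$ for all $i$. Either version of $\hat d^{(JS)}$ satisfies*
$$\sup_\theta\{R(\hat d^{(JS)},\theta)-R(\hat d,\theta)\}=\infty$$
*in each of the following cases.*

*(a) The errors satisfy (E) and are not normal.*

*(b) The errors come from a stationary Gaussian Ornstein-Uhlenbeck process on an equally spaced grid, and $V$ contains the constants.*

**Proof of Theorem 1:** Suppose that the risk difference $\Delta$ is bounded above. For $u\in V$ and real $\ell$,
$$\Delta(\theta+\ell u)=\Delta(\theta)+4\ell\,E[u'\epsilon\,A\{(I-S)(\theta+\epsilon)\}].$$
The last expectation must therefore vanish for every $\theta$. Thus, on $V^\perp$, the convolution of $A$ with the finite signed measure $E[u'\epsilon;\,(I-S)\epsilon\in\cdot\,]$ is zero.

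The Fourier transform of $A$ is a positive multiple of $\|\xi\|^{2-(n-k)}$, plus the transform of a compactly supported integrable function. It is locally integrable and, by analyticity, nonzero almost everywhere. Testing the convolution against Schwartz functions and using continuity gives
$$E[u'\epsilon\,e^{\mathrm i\xi'\epsilon}]=0,\qquad u\in V,\ \xi\in V^\perp. \tag{5}$$

In case (a), (5) says that $\sum_i u_i\Psi(\xi_i)=0$ for small $\xi\in V^\perp$. Equations of this type are treated by Kagan, Linnik and Rao (1973), and the present one has a short solution. Take $u\ne0$, let $j$ maximize $|u_j|$, and set $\xi=x(I-S)e_j/(1-S_{jj})$. Then
$$\xi_j=x,\qquad \sum_{i\ne j}\xi_i^2=\frac{S_{jj}}{1-S_{jj}}\,x^2 .$$
The finite supremum of $|\Psi(x)|/x^2$ over a small punctured interval is therefore at most $S_{jj}/(1-S_{jj})<1$ times itself. It is zero, so the errors are normal, a contradiction.

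In case (b), (5) says that $V$ is invariant under the covariance matrix $\Sigma$, and hence under $\Sigma^{-1}$. Let $\varrho\in(0,1)$ be the lag-one correlation. The vector $\Sigma^{-1}\mathbf 1$ is proportional to $(1-\varrho)\mathbf 1+\varrho(e_1+e_n)$. Hence $e_1+e_n\in V$, which forces $S_{11}\ge1/2$, again a contradiction. $\square$

Part (b) shows that Theorem 3 of HCB, for dependent errors, cannot hold uniformly in the signals. Neither part contradicts an improvement at particular signals.

### 3.2 A Dominating Estimator

When a precise but possibly biased estimator is combined with an unbiased one, a gain at the model usually entails a loss elsewhere. This tradeoff is studied by Hodges and Lehmann (1952), Bickel (1984), and Armstrong, Kline and Sun (2024). Asymptotic gains from non-normal errors in smooth regression are obtained by Young, Shah and Samworth (2026). Here we need an exact inequality for all signals, smooth or not.

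We use a bounded odd score of the residuals, whose expectation has zero derivative at the model. Its bias is then small unless the residuals are visibly inflated. We average this score over candidate smooth curves and over tolerances for lack of fit, so that each tolerance covers the losses of smaller ones. Mixing over scales is familiar from Strawderman (1971), and the calculation uses the normal-characterizing operator of Stein (1972).

Let $L$ be a large constant and suppose that $n\ge L^8$. For a tolerance $h\ge h_0=L^2\sqrt n$, define
$$r^2=\max\{L^2,\,L^4h/n\},\qquad \lambda=\frac{r^2}{h},\qquad N=n\lambda,\qquad \gamma=\frac{\lambda N}{r^{2m-2}},\qquad p=\frac{r^{2m-2}}{L\lambda}.$$
We add the subscript $h$ when it is needed.

Below $h_*=n/L^2$ we have $r=L$, and above $h_*$ we have $N=L^4$. In both ranges,
$$r\ge L,\qquad N\ge L^4,\qquad \lambda N\le1,\qquad p\ge h.$$
Moreover, $p$ increases with $h$, and
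$$\gamma_h=\min\{L^{6-2m}\,n/h^2,\ L^{12-4m}\,n^{m-2}/h^{m-1}\}. \tag{6}$$

Put $\chi(s)=s/\sqrt{1+s^2}$ and $\omega(s)=(1+s^2)^{-\lambda}$. Let
$$\delta=\frac{E(\chi^{m-1}\omega)'(\epsilon_1/r)}{E(\chi\omega)'(\epsilon_1/r)} .$$
For $x\in\mathbb R^n$ and $v\in V$, define
$$w_h(x)=\prod_i\omega(x_i/r),\qquad f(x)=\frac{w_h(x)}{Ew_h(\epsilon)},\qquad g(x;v)=f(x)\sum_i v_i(\chi^{m-1}-\delta\chi)(x_i/r).$$
Also put $\rho=\|v\|^2/(\|v\|^2+p)$. The estimator is
$$\hat d^{\,*}=\hat d^{(U)}-\tau H(X),$$
where $\tau>0$ is a small constant and
$$H(x)=\int_{h_0}^\infty\!\int_V\gamma\,h^{-k/2}\rho\,\Big\{\frac{r^{m-1}}{\kappa}\,g(x-v;v)-p\,f(x-v)\Big\}\,dv\,\frac{dh}{h}. \tag{7}$$
The term in $g$ supplies the gain for well-separated curves. The term in $f$ supplies it for nearby curves.

**Theorem 2** *Assume (S), (E) and (M). There are positive constants $L,\tau,c$, depending only on $K$ and the error law, such that for all $n\ge L^8$ and all $\theta\in\mathbb R^n$,*
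$$R(\hat d^{\,*},\theta)\le\Big[1-c\,\min\Big\{1,\ \frac{n}{q_1^2},\ \frac{n^{m-2}}{q_1^{m-1}}\Big\}\Big]\,R(\hat d^{(U)},\theta).$$
*The minimum is read as one when $q_1=0$.*

Replacing $\hat d^{\,*}$ by its positive part can only lower the risk.

We begin with some properties of the weights. Put
$$y=y_h(t)=\lambda\sum_i\chi^2(t_i/r).$$
Then $y_h$ is nonincreasing in $h$, while $hy_h$ is nondecreasing. Since $\log(1+s^2)\ge\chi^2(s)$,
$$h\,\partial_h w_h\ge y_hw_h,\quad\text{with equality for }h>h_*. \tag{8}$$
Integrating from $h$ to $2h$ gives
$$w_{2h}(t)\ge w_h(t)\,e^{y_h(t)/2}. \tag{9}$$

Next, $\omega(s+x)\le\omega(s)(1+|x|)$. By (1) and concavity of the logarithm, $w_h(v)\le\{1+K\|v\|^2/(Nh)\}^{-N/K}$ for $v\in V$. Consequently
$$w_h(x-v)\le\prod_i(1+|x_i|)\,\Big\{1+\frac{K\|v\|^2}{L^4h}\Big\}^{-L^4/K}. \tag{10}$$

Since $\rho\le\|v\|/\sqrt p$ and $\rho p\le\|v\|^2$, the integrand in (7) is bounded by a multiple of $\gamma h^{-k/2}\|v\|^2w_h(x-v)$, with a multiplier free of $h$, $v$ and $x$. For large $L$, (6) and (10) show that (7) converges absolutely, both pointwise and in mean square. The same bounds justify the changes of order of integration below, and the absence of boundary terms at infinity.

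For fixed $t\in\mathbb R^n$ and $v\in V$, and a function $F$, write
$$\bar F(t)=EF(t+\epsilon),\qquad \|F\|_2^2=EF(t+\epsilon)^2,$$
$$\mathcal DF=r^{m-1}\{E[v'\epsilon\,F(t+\epsilon)]-v'\nabla\bar F(t)\},\qquad \mathcal QF=E[(2t'\epsilon+\|\epsilon\|^2-n)F(t+\epsilon)].$$
Until $L$ is fixed, constants depend only on $K$ and the error law. The symbol $o(1)$ refers to $L\to\infty$, uniformly in $n\ge L^8$, $h$, $t$ and $v$.

**Lemma 1** *With $z=y+n/h$,*

*(a)* $\bar f=w_h(t)\exp\{O(y/L^2)\}$;

*(b)* $\mathcal Dg=\kappa\|v\|^2\bar f\,\{1+o(1)+O(y/N+y^{3/2}/\sqrt N)\}$ *and* $|\mathcal Df|\le C\|v\|\sqrt{\lambda y}\,\bar f$;

*(c)* $\mathcal Qf=-(4y+\beta n/h)\{1+o(1)\}\bar f$ *and* $|\mathcal Qg|+|\bar g|\le C\|v\|z(1+y)\bar f/\sqrt{\lambda N}$;

*(d)* $\|f\|_2\le C\bar f$ *and* $\|g\|_2\le C\|v\|(1+y)\bar f/\sqrt{\lambda N}$.

The gain and the cost of the correction will be measured by
$$J=\int_{h_0}^\infty\!\int_V\gamma h^{-k/2}\Big(\|v\|^2+\frac{\rho pn}{h}\Big)w_h(\theta-v)\,dv\,\frac{dh}h,$$
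$$W=\int_{h_0}^\infty\!\int_V\sqrt\gamma\,h^{-k/2}(\|v\|+\sqrt n)\,w_h(\theta-v)\,dv\,\frac{dh}h .$$
Both are finite by (6) and (10).

**Lemma 2** *For sufficiently large $L$, we have $W^2\le CJ$ and $J\ge c\,\gamma_{\max(h_0,q_1)}(\|\theta\|^2+n)$.*

The lemmas are proved in Appendices A and B.

**Proof of Theorem 2:** Let $Z=\hat d^{(U)}-d$. The risk difference is
$$R(\hat d^{\,*},\theta)-R(\hat d^{(U)},\theta)=-2\tau E[ZH]+\tau^2EH^2. \tag{11}$$
We show that $E[ZH]$ is at least a positive multiple of $J$, and that $EH^2$ is at most a multiple of $J$.

*Step 1: an expression for the gain.* With $t=\theta-v$,
$$Z=2v'\epsilon+(2t'\epsilon+\|\epsilon\|^2-n).$$
Hence
$$E[ZF(t+\epsilon)]=2v'\nabla\bar F+2r^{1-m}\mathcal DF+\mathcal QF.$$
We integrate the gradient term by parts over $V$, using the linearity of $g$ in its second argument and the identity $v'\nabla_v\rho=2\rho(1-\rho)$. This gives
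$$E[ZH]=\iint\gamma h^{-k/2}\rho\,\Gamma\,dv\,\frac{dh}h,$$
where
$$\Gamma=\frac2\kappa\mathcal Dg+\frac{r^{m-1}}\kappa\{\mathcal Qg+2(k+3-2\rho)\bar g\}-2pr^{1-m}\mathcal Df-p\{\mathcal Qf+2(k+2-2\rho)\bar f\}.$$

Note that $r^{m-1}=\sqrt{L\lambda p}$ and $Lz/N=Ly/N+L/r^2\le(1+y)/L$. By Lemma 1, the second and third terms of $\Gamma$ are bounded in absolute value by
$$CL^{-1/2}\|v\|\sqrt{pz}\,(1+y)^{3/2}\bar f\qquad\text{and}\qquad CL^{-1/2}\|v\|\sqrt{py}\,\bar f .$$
Applying Lemma 1 to the other two terms gives
$$\Gamma=\bar f\,\{\Gamma_0+o(1)(1+y)^3(\|v\|^2+p+pn/h)\},$$
where
$$\Gamma_0=2\|v\|^2+p\{4y+\beta n/h-2k-4(1-\rho)\}.$$

By Lemma 1(a) and (9), the powers of $y$, and the error in replacing $\bar f$ by $w_h$, can be absorbed into $w_{2h}$. Thus
$$\Gamma=\Gamma_0w_h+o(1)(\|v\|^2+p+pn/h)\,w_{2h}.$$

Multiplying the coefficient $\|v\|^2+p+pn/h$ by $\gamma h^{-k/2}\rho$ gives exactly the weight in $J$. That weight at $h$ is at most $C$ times its value at $2h$, by (6) and because $\rho p$ is nondecreasing in $h$. Substituting $2h$ for $h$ in the error integral yields
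$$E[ZH]=\iint\gamma h^{-k/2}\rho\,\Gamma_0w_h\,dv\,\frac{dh}h+o(1)J. \tag{12}$$

*Step 2: positivity of the main term.* Fix $v$, and write $a_h=\gamma h^{-k/2}\rho p$. For $h\le h_*$ we have $n/h\ge L^2$. For large $L$, the expression in braces in $\Gamma_0$ is then at least $4(1-\rho)+3\beta n/(4h)$.

For $h>h_*$, the product $\gamma p$ is constant and $p$ is proportional to $h^{m-1}$. Therefore
$$h\,\partial_ha_h=-\{k/2+(m-1)(1-\rho)\}a_h .$$
The equality in (8) and an integration by parts give
$$\int_{h_*}^\infty4y\,a_hw_h\frac{dh}h=\int_{h_*}^\infty\{2k+4(m-1)(1-\rho)\}a_hw_h\frac{dh}h-4a_{h_*}w_{h_*}.$$

On $[h_*,2h_*]$ we have $a_{h_*}\le Ca_h$, $w_{h_*}\le w_h$ and $n/h\ge L^2/2$. Hence
$$4a_{h_*}w_{h_*}\le CL^{-2}\int_{h_*}^\infty\frac nh\,a_hw_h\frac{dh}h .$$

Combining the two ranges shows that, for large $L$, the integral in (12) does not increase if $\Gamma_0$ is replaced by
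$$2\|v\|^2+4p(1-\rho)+\beta pn/(2h).$$
Since $\rho p\le\|v\|^2$, this is at least $\|v\|^2+p+\beta pn/(2h)$. We conclude that
$$E[ZH]\ge\{\min(1,\beta/2)-o(1)\}J.$$
Now fix $L$ so large that Lemma 2 holds and $E[ZH]\ge c_1J$ with $c_1>0$. From here on, constants may depend on $L$.

*Step 3: the cost.* Lemma 1(d) gives
$$r^{m-1}\|g\|_2\le C\gamma^{-1/2}\|v\|(1+y)\bar f.$$
Also $\rho p\sqrt\gamma\le C(\|v\|+\sqrt n)$. Indeed, $p\sqrt\gamma=L^{m-2}\sqrt n$ for $h\le h_*$, while $\rho p\sqrt\gamma\le\|v\|\sqrt{p\gamma}=L^{3/2}\|v\|$ for $h\ge h_*$.

By (9), $(1+y)\bar f\le Cw_{2h}$. Minkowski's inequality and another substitution of $2h$ for $h$ give $(EH^2)^{1/2}\le CW$. Lemma 2 then gives $EH^2\le C_1J$.

With $\tau=c_1/C_1$, the difference (11) is at most $-\tau c_1J$. The theorem follows from the lower bound on $J$ in Lemma 2, together with (3) and (6). $\square$

## 4 Limits on the Improvement

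We now allow arbitrary estimators. They need only be no worse than $\hat d$, which is a weaker requirement than the one met in Theorem 2.

**Theorem 3** *Assume (S) and (E).*

*(a) If the error law is infinitely divisible with Lévy measure $\Lambda$, then for $q>0$,*
$$I_n(q)\le8\pi^2K\Big(\int|x|^3\Lambda(dx)\Big)^2\frac n{q^2}.$$
*For normal errors, $I_n(q)=0$ for every $q\ge0$.*

*(b) If (M) holds, there are constants $C_0,C$, depending only on $K$ and the error law, such that*
$$I_n(q)\le C\,n^{m-2}/q^{m-1}\qquad\text{for }q\ge C_0n .$$

The proof builds rough signals that imitate a change in the smooth component. It uses the integration by parts behind the van Trees inequality (Gill and Levit 1995), with the squared-cosine prior of Bickel (1981).

**Lemma 3** *Let $F_z$, $|z|\le z_0$, be laws on the line with mean $z$ and variance at most $q/(2n)$. Suppose that their characteristic functions are continuously differentiable in $z$ and satisfy*
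$$\phi(\xi)\,\partial_z\hat F_z(\xi)=-\mathrm i\,\phi'(\xi)\hat F_z(\xi)\quad\text{for all }\xi. \tag{13}$$
*Then $I_n(q)\le2\pi^2K/(nz_0^2)$.*

**Proof of Lemma 3:** Choose a unit vector $u\in V$, and put $\zeta_0=z_0\sqrt{n/K}$. Draw $\zeta$ from the density
$$\varpi(\zeta)=\zeta_0^{-1}\cos^2\{\pi\zeta/(2\zeta_0)\},\qquad |\zeta|\le\zeta_0.$$
Given $\zeta$, draw independent $\vartheta_i$ with laws $F_{\zeta u_i}$, which are defined by (1). Let $X=\vartheta+\epsilon$, with $\epsilon$ independent of $(\zeta,\vartheta)$.

Since $E(\vartheta\mid\zeta)=\zeta u\in V$, we have $Eq_1(\vartheta)\le q/2$. Thus $q_1(\vartheta)\le q$ with probability at least one half.

Suppose that $T$ satisfies (4). For $\ell>0$, put
$$T_\ell(x)=\{T(x+\ell u)-\ell^2-\|x\|^2\}/(2\ell).$$
Then
$$T_\ell(X)-u'\vartheta=\frac{T(X+\ell u)-\|\vartheta+\ell u\|^2}{2\ell}-\frac{2\vartheta'\epsilon+\|\epsilon\|^2}{2\ell}.$$
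As $\ell\to\infty$, the last term tends to zero in mean square. By (3) and (4),
$$\limsup_{\ell\to\infty}E\{T_\ell(X)-u'\vartheta\}^2\le1-\iota/2 .$$
The Bayes risk for $u'\vartheta=u'X-u'\epsilon$ is $1-E[\{E(u'\epsilon\mid X)\}^2]$. Hence
$$\iota\le2E[\{E(u'\epsilon\mid X)\}^2].$$

By (13) and independence,
$$E(u'\epsilon\,e^{\mathrm i\xi'X}\mid\zeta)=\partial_\zeta E(e^{\mathrm i\xi'X}\mid\zeta).$$
Integrate against $\varpi$ by parts. Uniqueness of Fourier transforms gives
$$E(u'\epsilon\mid X)=-E\{(\varpi'/\varpi)(\zeta)\mid X\}.$$
Its second moment is at most $\int\varpi'^2/\varpi=\pi^2/\zeta_0^2$. $\square$

**Proof of Theorem 3:** *Case I: infinitely divisible errors.* The Lévy-Khintchine formula, symmetry and unit variance give
$$\Psi(\xi)=\int(e^{\mathrm i\xi x}-1-\mathrm i\xi x)\,x\,\Lambda(dx).$$
Let $F_z$ be infinitely divisible with mean $z$, no normal component, and Lévy measure
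$$(z_0|x|+zx)\,\Lambda(dx).$$
This measure is nonnegative for $|z|\le z_0$. We have $\hat F_z=\hat F_0\exp\{z(\mathrm i\xi+\Psi)\}$, which implies (13).

The variance of $F_z$ is $z_0\int|x|^3\Lambda(dx)$. Set it equal to $q/(2n)$ and apply Lemma 3. If $\Lambda=0$, then $z_0$ may be arbitrarily large, even when $q=0$.

*Case II: errors satisfying (M).* We represent $\Psi$ near the origin by a signed jump measure. Finite signed measures with the norm $\int(1+|s|)^2|\nu|(ds)$ form a Banach algebra under convolution.

Choose a real even Schwartz function $\psi$ whose transform $\hat\psi(\xi)=\int e^{\mathrm i\xi s}\psi(s)\,ds$ equals one on $[-1,1]$. For $r\ge1$, define
$$\psi_1(s)=r^{m-1}E\{\epsilon_1\psi(s-\epsilon_1/r)+r^{-1}\psi'(s-\epsilon_1/r)\},$$
$$\psi_2(s)=\psi(s)-E\psi(s-\epsilon_1/r).$$

Translation by $x$ has norm at most $(1+|x|)^2$. Hence the Taylor remainder of order $j\ge2$ for a translated Schwartz function has norm at most $C|x|^j$.

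In $\psi_1$, expand $\psi$ to order $m-1$ and $\psi'$ to order $m-2$. By (2), the polynomial terms cancel except for a fixed multiple of $\psi^{(m-1)}$. Thus $\psi_1$ has norm at most $C$. Similarly, $\psi_2$ has norm at most $C/r^2$.

For large $r$, the odd measure
$$\nu=\psi_1*\sum_{j\ge0}\psi_2^{*j}$$
therefore has bounded norm. Taking transforms gives
$$\hat\nu(\xi)=r^{m-1}\Psi(\xi/r),\qquad|\xi|\le1 .$$
In particular, $\nu$ has zero mass and zero first moment.

For $|z|\le z_0=r^{m-1}$, let $Y_z$ be compound Poisson with jump intensity $|\nu|+zr^{1-m}\nu$. It has mean zero and bounded variance. Let $Y$ be independent of $Y_z$, with density proportional to $\{\sin(s/4)/s\}^4$. The variable $Y$ has finite variance, and its characteristic function vanishes outside $[-1,1]$.

Let $F_z$ be the law of $z+r(Y_z+Y)$. Its characteristic function equals $\hat F_0\exp\{z(\mathrm i\xi+\Psi)\}$ for $|\xi|\le1/r$, and vanishes elsewhere. Thus (13) holds. Its variance is at most $C_2r^2$.

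Take $r^2=q/(2C_2n)$, which is sufficiently large when $q\ge C_0n$. Lemma 3 gives (b). $\square$

Theorems 2 and 3 together give the result in Table 1.

**Corollary** *Assume (S) and (E), with a non-normal infinitely divisible error law. There are positive constants $c,C,n_0$, depending only on $K$ and that law, such that for all $n\ge n_0$ and $q\ge0$,*
$$c\,\min\{1,\,n/q^2,\,n^2/q^3\}\le I_n(q)\le C\,\min\{1,\,n/q^2,\,n^2/q^3\}.$$
*The same bounds hold if $\hat d^{(U)}$ replaces $\hat d$ in (4). In both cases, $\hat d^{\,*}$ attains the lower bound for every $q$.*

**Proof of Corollary:** Here $m=4$. Theorem 2 gives the lower bound for either benchmark. For the upper bound, use $I_n\le1$ when $q\le\sqrt n$, Theorem 3(a) when $\sqrt n\le q\le C_0n$, and Theorem 3(b) thereafter. By (3), replacing $\hat d$ by $\hat d^{(U)}$ can only decrease $I_n$. $\square$

## 5 Discussion

Normality plays two opposite roles. With independent errors and small leverages, it is necessary for the James-Stein dissimilarity estimator to dominate. It also rules out any guaranteed percentage improvement. Under (M) and for large $n$, a different use of the smoother gains a fixed percentage whenever the root mean square lack of fit is $O(n^{-1/4})$. For infinitely divisible errors, no tolerance of larger order is possible.

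For other laws satisfying (M), our bounds match when $q\le\sqrt n$ and when $q\ge C_0n$. We have not determined the order between these ranges.

The results concern rates. We have not optimized the constants or the required value of $n$, and we make no claim about the numerical gain on a short grid. The construction requires a known error law and a smoother of bounded rank. Like the estimator of HCB, it treats each pair of curves separately, so the resulting distances need not satisfy the triangle inequality.

## A Proof of Lemma 1

Put $\eta=1/r$, $b=\chi^2$, $\langle s\rangle=\sqrt{1+s^2}$ and $\alpha=(\chi^{m-1}-\delta\chi)\omega$. For a function $F$ of one variable, define
$$MF(s)=EF(s+\eta\epsilon_1),$$
$$DF(s)=\eta^{1-m}E\{\epsilon_1F(s+\eta\epsilon_1)-\eta F'(s+\eta\epsilon_1)\},$$
$$QF(s)=E\{(2s\epsilon_1/\eta+\epsilon_1^2-1)F(s+\eta\epsilon_1)\}.$$
All bounds below are uniform in $s$ and in $0<\lambda\le1/2$.

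We have $|(\chi^{m-1}\omega)'(s)|\le Cs^2$ and $|(\chi\omega)'(s)-1|\le Cs^2$. Hence $\delta$ is well defined for large $L$, and $\delta=O(\eta^2)$.

*Expansions in one variable.* Suppose that $|F^{(j)}|\le C_jA\,\omega/\langle s\rangle$ for every $j\ge1$. This holds with $A=1$ for $\alpha$ and its derivatives, and with $A=\lambda$ for $\omega$ and its derivatives.

Let $\mathcal R_j$ be the remainder after expanding $F(s+x)$ to order $j\ge2$ in $x$. Then
$$|\mathcal R_j|\le CA\,\omega(s)|x|^j\min(1,|x|),\qquad|\mathcal R_2|\le CA\,\omega(s)|x|^3/\langle s\rangle .$$
For $|x|\le1$ these are Taylor bounds. For $|x|>1$, bound the polynomial terms separately and apply the mean value theorem to $F(s+x)-F(s)$. A shift by $x$ multiplies each of $\omega$ and $\langle s\rangle^{-1}$ by at most $1+|x|$.

Using (2), symmetry and dominated convergence, we obtain
$$MF=F+O(A\eta^2\omega),\qquad DF=\frac{\kappa F^{(m-1)}}{(m-1)!}+o(A\omega),$$
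$$QF=2sF'+\tfrac12\beta\eta^2F''+O(A\eta^2\sqrt b\,\omega)+o(A\eta^2\omega).$$
For example, the error in $DF$ is at most $CA\omega\,E\{(\epsilon_1^m+\epsilon_1^{m-2})\min(1,\eta|\epsilon_1|)\}$.

The even function $M\omega/\omega-1$ and its second derivative are $O(\lambda\eta^2)$. Therefore
$$M\omega=\omega\{1+O(\lambda\eta^2)\},\qquad \frac{M\omega(s)}{M\omega(0)}=\omega(s)\exp\{O(\lambda\eta^2b)\}. \tag{14}$$

The function $M\alpha$ is odd, and its derivative at zero vanishes by the choice of $\delta$. It and its second derivative are $O(\omega)$. The function $D\omega$ is odd, and it and its derivative are $O(\lambda\omega)$. Finally, $\alpha^{(m-1)}$ is even, with value $(m-1)!+O(\eta^2)$ at zero. Treating $|s|\le1$ and $|s|>1$ separately gives
$$M\alpha=O(b\omega),\qquad D\omega=O(\lambda\sqrt b\,\omega),\qquad D\alpha=\kappa\omega\{1+o(1)+O(b)\}. \tag{15}$$

Direct differentiation shows that
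$$s\omega'=-2\lambda b\omega,\qquad \omega''=-2\lambda\omega\{1+O(b)\},\qquad s\alpha'=O\{(b+\eta^2)\omega\}.$$
Since $\eta^2\sqrt b\le\eta(b+\eta^2)$,
$$Q\omega=-\lambda(4b+\beta\eta^2)\omega\{1+o(1)\},\qquad Q\alpha=O\{(b+\eta^2)\omega\}. \tag{16}$$

*Products.* Put $s_i=t_i/r$ and $B=\sum_ib(s_i)$, so that $y=\lambda B$ and $z=\lambda(B+n\eta^2)$. Since $\bar f=\prod_i\{M\omega(s_i)/M\omega(0)\}$, part (a) follows from (14).

Write $[F]_i=F(s_i)/M\omega(s_i)$. Independence gives
$$\frac{\bar g}{\bar f}=\sum_iv_i[M\alpha]_i,\qquad\frac{\mathcal Df}{\bar f}=\sum_iv_i[D\omega]_i,\qquad\frac{\mathcal Qf}{\bar f}=\sum_i[Q\omega]_i,$$
$$\frac{\mathcal Dg}{\bar f}=\sum_iv_i^2[D\alpha]_i+\sum_{i\ne j}v_iv_j[M\alpha]_i[D\omega]_j,$$
$$\frac{\mathcal Qg}{\bar f}=\sum_iv_i[Q\alpha]_i+\sum_{i\ne j}v_i[M\alpha]_i[Q\omega]_j .$$
By (1) and the Cauchy-Schwarz inequality,
$$\sum_iv_i^2b(s_i)\le\frac{K\|v\|^2B}n,\qquad\sum_i|v_i|b(s_i)\le\frac{C\|v\|B}{\sqrt n},\qquad\sum_i|v_i|\sqrt{b(s_i)}\le\|v\|\sqrt B .$$
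Substitute (15) and (16), and use $\lambda\sqrt n=\sqrt{\lambda N}$. This proves (b) and (c).

*Second moments.* We have $|\omega(s+x)-\omega(s)|\le C\lambda\omega(s)|x|(1+|x|)$. The finite fourth moment therefore gives
$$M(\omega^2)\le(M\omega)^2(1+C\lambda^2),\qquad M(\alpha\omega)=\omega M\alpha+O(\lambda\omega^2).$$
Since $n\lambda^2\le1$, the first bound yields $\|f\|_2\le C\bar f$.

Reweight the law of $\epsilon$ by $f(t+\epsilon)^2/\|f\|_2^2$. The variables $(\alpha/\omega)(s_i+\eta\epsilon_i)$ remain independent and bounded. By the second bound and (15), their means are $O\{b(s_i)+\lambda\}$. Hence
$$\|g\|_2\le C\bar f\,\|v\|\{1+(B+n\lambda)/\sqrt n\}\le C\bar f\,\|v\|(1+y)/\sqrt{\lambda N}.$$
This proves (d). $\square$

## B Proof of Lemma 2

We use one elementary bound twice. For every $v_1\in V$,
$$h^{-k/2}\int_{\|v-v_1\|^2\le h}\Big(\|v\|^2+\frac{\rho pn}h\Big)dv\ge c(\|v_1\|^2+h+n). \tag{17}$$
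Indeed, on a fixed fraction of this ball we have $(v-v_1)'v_1\ge0$ and $\|v-v_1\|^2\ge h/4$. There $\|v\|^2\ge\|v_1\|^2+h/4$ and $\rho p\ge\min(\|v\|^2,p)/2\ge h/8$.

*The lower bound on $J$.* Let $h_2=\max(h_0,q_1)$. If $h\in[h_2,2h_2]$ and $\|v-S\theta\|^2\le h$, then
$$w_h(\theta-v)\ge\exp(-\|\theta-v\|^2/h)\ge e^{-2}.$$
Apply (17) with $v_1=S\theta$, and use (6).

*The upper bound on $W$.* For a constant $y_0\ge1$, put
$$V_h=\{v\in V:\ y_h(\theta-v)\le y_0\}.$$
By (6) and (9), the part of $W$ arising from $v\notin V_h$ is at most $2^{(m-1+k)/2}e^{-y_0/2}W$. Choose $y_0$, depending only on $m$ and $K$, to make this at most $W/2$. Take $L^4\ge8Ky_0$.

Let $v,\tilde v\in V_h$ and $x=\|v-\tilde v\|^2/h$. From (1) and the inequality $\chi^2(s-\tilde s)\le2\chi^2(s)+2\chi^2(\tilde s)$, we get
$$\frac x{1+Kx/N}\le y_h(v-\tilde v)\le4y_0 .$$
Thus $x\le8y_0$.

The sets $V_h$ are therefore compact. They increase with $h$ and are nonempty for large $h$. By continuity there is a least $h_1\ge h_0$ for which $V_{h_1}$ is nonempty. Choose $v_1\in V_{h_1}$.

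For $h\ge h_1$, the set $V_h$ lies in the ball $\|v-v_1\|^2\le8y_0h$. The first derivative of $\log(1+s^2)$ is at most $2|\chi(s)|$ in absolute value, and the second is at most $2$. Consequently, throughout that ball,
$$|\log w_h(\theta-v)-\log w_h(\theta-v_1)|\le2\sqrt{y_0\cdot8y_0}+8y_0 .$$

Put $U_h=w_h(\theta-v_1)\le1$ and $A_h^2=\gamma_h(\|v_1\|^2+h+n)$. The preceding bounds and (17) give
$$W\le C\int_{h_1}^\infty A_hU_h\frac{dh}h,\qquad J\ge c\int_{h_1}^\infty A_h^2U_h\frac{dh}h .$$

By (6), $h^2\gamma_h$ is nonincreasing. Hence $A_{\tilde h}\le A_h(h/\tilde h)^{1/2}$ for $\tilde h\ge h$. Therefore
$$W^2\le C\int_{h_1}^\infty A_hU_h\Big(\int_h^\infty A_{\tilde h}\frac{d\tilde h}{\tilde h}\Big)\frac{dh}h\le C\int_{h_1}^\infty A_h^2U_h\frac{dh}h\le CJ.\qquad\square$$
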